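# BFGS with Armijo backtracking can fail on a twice continuously differentiable convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method converges on smooth convex functions with bounded level sets if its steps satisfy the Wolfe conditions. Plain backtracking suffices if the function is uniformly convex. We show that these two classical theorems cannot be merged. For every dimension $n\ge 11$, all backtracking parameters, and every starting point and positive definite starting matrix, there is a convex $C^2$ function with bounded Hessian and bounded level sets on which standard BFGS, with monotone Armijo backtracking from the unit step, converges to a point with nonzero gradient. The inequality $s_k^Ty_k>0$ holds at every iteration. For suitable initial data, the same failure occurs in the scaled method of Ostovari and Amini when its line search is monotone and its secant correction is switched off at large gradients.

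**Keywords:** Unconstrained optimization, BFGS method, Armijo line search, convex function, counterexample.

**AMS Subject Classification 2020:** 90C53, 90C25, 65K05.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The BFGS method solves $B_kd_k=-g_k$, moves to $x_{k+1}=x_k+\alpha_kd_k$, and sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\gamma_k\frac{y_ky_k^T}{s_k^Ty_k}, \tag{2}$$

with $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The standard method has $\gamma_k=1$, and other positive values give scaled methods.

The simplest line search is Armijo backtracking. Given $\sigma,\rho\in(0,1)$, it accepts the first of the steplengths $1,\rho,\rho^2,\dots$ for which

$$f(x_k+\alpha d_k)\le f_k+\sigma\alpha g_k^Td_k. \tag{3}$$

A Wolfe line search also requires the curvature condition $g_{k+1}^Td_k\ge\sigma_1g_k^Td_k$, where $\sigma<\sigma_1<1$.

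Powell [12] proved that BFGS with Wolfe steps minimizes every convex $C^2$ function with bounded level sets. Ding et al. [7] recently obtained the rate $O(1/k)$ for this line search, assuming a Lipschitz gradient in place of second derivatives. Byrd and Nocedal [3] proved that backtracking is enough for uniformly convex functions, and Rodomanov [14] gave complexity bounds in that setting.

The known failures of BFGS rely on nonconvexity, as in the examples of Dai [4, 5], Mascarenhas [9, 10] and Diao [6], or on nondifferentiability, as in the convex examples of Xie [16]. Li and Fukushima [8] restored convergence for nonconvex functions by adding a multiple of $s_k$ to $y_k$. Ostovari and Amini [11] combined this correction with the scaling of Andrei [1] and the Zhang–Hager acceptance test [17], using backtracking. Their theorem keeps the correction active throughout. Their experiments switch it off whenever the gradient is not small and $s_k^Ty_k\ge0$. This raises the question of whether backtracking needs a secant correction at all when $f$ is convex.

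In this paper, we show that the uncorrected method can fail. In dimension $n\ge11$, with monotone backtracking, it can converge to a nonstationary point of a function that satisfies all the hypotheses of Powell's theorem. The curvature condition therefore does more than keep $B_k$ positive definite. We know of no earlier example of this kind. The strategy of prescribing the iterates first and interpolating the objective afterwards is taken from [4, 9, 13]. Unlike those examples, ours is not periodic or self-similar, and consists of rounds of unbounded length.

Section 2 states the algorithm and rewrites its update. Section 3 contains the construction and the main theorem. Section 4 draws consequences, and Section 5 concludes.

## 2 Motivation and algorithm

The method of [11] replaces $y_k$ in (2) by

$$y_k^*=y_k+\Big(\bar C\|g_k\|^\mu+\max\Big\{0,-\frac{s_k^Ty_k}{\|s_k\|^2}\Big\}\Big)s_k,$$

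and is implemented with the scaling

$$\gamma_k=\max\Big\{\tau,\ \min\Big\{1,\ \frac{s_k^Ty_k}{\|y_k\|^2+|s_k^Tg_{k+1}|}\Big\}\Big\}. \tag{4}$$

The implementation takes $\bar C=0$ when $\|g_k\|>10^{-2}$. For convex $f$, this gives $y_k^*=y_k$. If the Zhang–Hager averaging weights are zero, the iteration is then the following one.

**Algorithm 1: Scaled BFGS with Armijo backtracking**

- **Input:** $x_0\in\mathbb R^n$, $B_0\succ0$, $\sigma,\rho\in(0,1)$ and $\tau\in(0,1]$. Set $k=0$.
- **Step 1.** Stop if $g_k=0$. Otherwise solve $B_kd_k=-g_k$.
- **Step 2.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ satisfying (3), and set $x_{k+1}=x_k+\alpha_kd_k$.
- **Step 3.** Compute $B_{k+1}$ from (2) and (4). Increase $k$ and return to Step 1.

The choice $\tau=1$ is standard BFGS. Our example always has $s_k^Ty_k>0$, so no convention for a zero denominator is needed.

Take $n=11$, drop the index $k$, and mark the next iterate by $+$. With $H=B^{-1}$, put

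$$p=g^THg,\qquad \xi=-Hg/p,\qquad \delta=\alpha p.$$

Then $s=\delta\xi$ and $g^T\xi=-1$. The *horizontal part* of a vector consists of its first ten coordinates. Let $u$ be the horizontal part of $\xi$, and let $W$ be the leading $10\times10$ block of $\mathcal W=H-p\xi\xi^T$. The matrix $\mathcal W$ is positive semidefinite, with kernel spanned by $g$. The last coordinate of $g$ will never vanish, so $W\succ0$.

We specify a step by $\delta>0$, $v\in\mathbb R^{10}$ and $\theta<1$, setting

$$y=(v,0)-\theta g,\qquad r=y^T\xi=\theta+v^Tu,\qquad \nu=r\delta/\gamma.$$

Thus $s^Ty=r\delta$ and $g_+^Ts=(r-1)\delta$.

**Lemma 1.** *Let $r>0$, $q=Wv+\nu(r-1)u$ and $S=v^TWv+\nu(r-1)^2$. Then*

$$u_+=u-\frac{rq}{S},\qquad p_+=\frac S{r^2},\qquad W_+=W+\nu uu^T-p_+(u_+-u)(u_+-u)^T. \tag{5}$$

*Proof.* The inverse form of (2) is

$$H_+=(I-\xi y^T/r)H(I-y\xi^T/r)+\nu\xi\xi^T/r^2.$$

Put $M=\mathcal W+\nu\xi\xi^T\succ0$ and $\tilde q=Mg_+$. Since $\mathcal Wg=0$ and $g_+^T\xi=r-1$, the horizontal part of $\tilde q$ is $q$, and $g_+^T\tilde q=S>0$. The same two relations give

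$$H_+=(I-\xi g_+^T/r)M(I-g_+\xi^T/r)=\Big(M-\frac{\tilde q\tilde q^T}S\Big)+\frac S{r^2}\Big(\xi-\frac{r\tilde q}S\Big)\Big(\xi-\frac{r\tilde q}S\Big)^T.$$

The first bracket annihilates $g_+$, and $g_+^T(\xi-r\tilde q/S)=-1$. Hence $p_+=S/r^2$, $\xi_+=\xi-r\tilde q/S$, and the first bracket is $\mathcal W_+$. Taking horizontal parts proves (5). $\square$

**Lemma 2.** *(a) If $v=0$ and $0<\theta<1$, then $u_+=u/(1-\theta)$, $W_+=W$ and $p_+=\delta(1-\theta)^2/(\gamma\theta)$.*

*(b) Let $\theta=0$, $r>0$ and $W=uu^T/\beta+zz^T+N$, where $\beta>0$ and $Nv=0$. Put $\zeta=v^Tz$ and $S_0=\zeta^2+\nu(r-1)^2$. Then $S=S_0+r^2/\beta$. If $S_0>0$, then $W_+=u_+u_+^T/\beta_++z_+z_+^T+N$, where*

$$u_+=\frac{(\zeta^2-\nu(r-1))u-r\zeta z}{S},\qquad z_+=\sqrt{\frac\nu{S_0}}\,\big(\zeta u-(r-1)z\big),\qquad \beta_+=\frac{\beta S_0}S.$$

*(c) If $r=1$ and $\zeta=0$ in (b), then $u_+=0$, $p_+=1/\beta$ and $W_+=\nu uu^T+zz^T+N$.*

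*Proof.* Parts (a) and (c) are direct substitutions in (5). For (b), put $t=\nu(r-1)$. Then $q=(r/\beta+t)u+\zeta z$, so $u_+=((S_0-rt)u-r\zeta z)/S$. Relative to $(u,z)$, both expressions for $W_+-N$ have the coefficient matrix

$$\begin{pmatrix}1/\beta+\nu-(r/\beta+t)^2/S&-\zeta(r/\beta+t)/S\\-\zeta(r/\beta+t)/S&1-\zeta^2/S\end{pmatrix}.$$

For the upper left entry, use $\nu\zeta^2=\nu S_0-t^2$ and $(S_0+\beta t^2)S-\beta S_0(r/\beta+t)^2=(S_0-rt)^2$. $\square$

**Remark 1.** The following picture motivates the construction, but is not used in the proofs. By (5), every change of direction is paid for out of $W$. In a narrow valley with a nearly flat floor, backtracking can be made to zigzag about $T$ times with little total decrease. This costs slightly more than $T^2$ from one eigenvalue of $W$, and meanwhile $u^TW^{-1}u$ can be raised to about $T$. A step that ends on a steep upward slope converts this gain into growth of another eigenvalue. Repetition produces an eigenvalue $T^{2.1}$, which pays for a longer zigzag.

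## 3 Nonconvergence analysis

We first construct sequences $x_k,g_k,f_k,B_k$, and then find a function that generates them. Lemma 3 is an interpolation tool. Lemmas 4 and 5 construct one round of iterations. Lemma 6 shows that its data are compatible with convexity, and Lemma 7 shows that the rounds can continue forever.

Fix $\sigma,\rho,\tau$, a number $\bar\sigma$ with $\sigma<\bar\sigma<\min\{1,\sigma/\rho\}$, an integer power $\lambda\le1/4$ of $\rho$, and $\varepsilon=10^{-3}$.

Round $i\ge1$ has a large parameter $T$ with $i\le\sqrt{\ln T}$, so that $\lambda^{-i}=T^{o(1)}$. The symbols $o$, $O$, $\sim$ and $\asymp$ refer to $T\to\infty$, uniformly in everything except the constants just fixed. When $X\le p$, the instruction $\delta\simeq X$ selects the number in $(\rho X,X]$ of the form $\rho^jp$, with $j\ge0$ an integer.

Every step will be of one of two kinds.

- A *flat* step has $0<r=o(1)$. We set $\gamma=\tau$ and $f_+=f-(1-r/2)\delta$.
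- A *curved* step has $r\ge1-o(1)$ and $\|y\|^2\le\delta\min\{1,2r-1\}$. We set $\gamma=1$ and $f_+=f-\bar\sigma\delta$.

The quotient in (4) equals $r\delta/(\|y\|^2+|r-1|\delta)$, so these are the values of $\gamma$ that (4) prescribes. Both kinds of step give the decrease required by (3).

Define $\ell_k(x)=f_k+g_k^T(x-x_k)$ and $D(j,l)=f_j-\ell_l(x_j)$. Then

$$D(j,l)=D(j,m)+D(m,l)+(g_m-g_l)^T(x_j-x_m), \tag{6}$$

and, for $l<j$,

$$\begin{aligned}D(j,l)&=\sum_{k=l}^{j-1}\big[D(k+1,k)+(g_k-g_l)^Ts_k\big],\\ D(l,j)&=\sum_{k=l}^{j-1}\big[D(k,k+1)+(g_j-g_{k+1})^Ts_k\big].\end{aligned} \tag{7}$$

For a flat step, $D(k+1,k)=D(k,k+1)=r\delta/2$. For a curved step, $D(k+1,k)=(1-\bar\sigma)\delta$ and $D(k,k+1)=(r-1+\bar\sigma)\delta$.

Let $e$ be the first unit vector of $\mathbb R^{10}$. A *frame* with *tilt* $b\perp e$ consists of nine vectors

$$z_j=\bar z_j+(b^T\bar z_j)e,$$

where $\bar z_1,\dots,\bar z_9$ is an orthogonal basis of $e^\perp$. If $\|b\|\le1$, the vectors $e$ and $z_j/\|z_j\|$ form a basis with bounded condition number. The *level* of $z_j$ is $a_j=\log_T\|\bar z_j\|^2$.

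A state is *ready* for round $i$ with parameter $T$ if $p\in\{1,\rho^{-1},\rho^{-2},\dots\}$ and, for some frame,

$$u=Ae,\quad |A-\lambda^{-2i}|\le T^{-\varepsilon},\quad W=\frac{uu^T}\beta+\sum_{j=1}^9z_jz_j^T,\quad T\le\beta\le\lambda^{-5i}T. \tag{8}$$

In Lemmas 4–6, $T$ is sufficiently large and the round starts from a ready state with the following properties.

(i) $\|b\|\le1/2$ and $\|g+e_{11}\|\le1/3$, where $e_{11}$ is the last unit vector of $\mathbb R^{11}$.

(ii) $0\le a_1\le2.1$ and $a_2\ge\max\{a_1-0.3,\,6\varepsilon\}$.

(iii) The next parameter $T'\in\{T,T^{1.03}\}$ satisfies $\|\bar z_3\|^2\ge(T')^{2.03}$.

Put

$$h=\frac{1+a_1}2+\varepsilon,\qquad c=\max\Big\{\varepsilon,\ \frac{a_1}3-0.102\Big\},\qquad a'=c+h-2\varepsilon.$$

By (ii), we have $h\le1.551$, $1/2\le a'\le2.147$, and

$$h-2c\ge0.355,\qquad a_2\ge3c+3\varepsilon,\qquad a'-a_1=1+c-h\ge0.047. \tag{9}$$

The next lemma is a smoothed form of known convex interpolation results [2, 15].

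**Lemma 3.** *Let $\kappa>0$. Suppose that finitely many affine functions $\ell_j$ and compact, possibly empty, sets $X_j$ satisfy*

$$\ell_j(x)-\ell_l(x)>\frac{\|\nabla\ell_j-\nabla\ell_l\|^2}{2\kappa}\qquad(x\in X_j,\ l\ne j). \tag{10}$$

*Then there is a convex $C^\infty$ function $F$ with $\nabla^2F\preceq\kappa I$ such that, for every $j$, $F\ge\ell_j$ everywhere and $F=\ell_j$ near $X_j$.*

*Proof.* The Moreau envelope

$$F_0(x)=\min_{x'}\Big\{\max_l\Big(\ell_l(x')+\frac{\|\nabla\ell_l\|^2}{2\kappa}\Big)+\frac\kappa2\|x-x'\|^2\Big\}$$

is convex and has a $\kappa$-Lipschitz gradient. Keeping one term of the maximum gives $F_0\ge\ell_j$. Taking $x'=x-\nabla\ell_j/\kappa$ gives

$$F_0(x)\le\max_l\big\{\ell_l(x)+\|\nabla\ell_l-\nabla\ell_j\|^2/(2\kappa)\big\}.$$

By (10), the right side is $\ell_j(x)$ near $X_j$. Convolving $F_0$ with an even mollifier of sufficiently small support gives $F$. $\square$

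**Lemma 4.** *There are steps, numbered $0,\dots,5$ with step 1 possibly omitted, that have the following properties.*

*(a) Step 0 is curved, with $\delta=\lambda^{3i}$, $r=1$, $\theta=0$, $v^Te=1/A$ and $\|v\|\le2\lambda^{2i}$.*

*(b) The other steps have $\|s\|,\|y\|\le T^{-\varepsilon+o(1)}$, and the flat ones are unit steps.*

*(c) At the end, $u=0$, $p\le T^{-1/3}$ and $W=\omega_0ee^T+\sum_jz_jz_j^T$ for a new frame, where $\omega_0=\lambda^{3i}A^2$. The new levels of $z_1$ and $z_2$ are $a'+o(1)$ and $7\varepsilon+o(1)$. The vectors $z_3,\dots,z_9$ are unchanged, and the tilt changes by at most $T^{-1/3}$.*

*Proof.* Subscripts on $\delta,r,v,s,y$ denote step numbers. The superscript $(k)$ marks the state after step $k$.

*Step 0.* Apply Lemma 2(b) with $z=z_1$, $\delta=\lambda^{3i}$ and

$$v=\frac{e-b}A-\frac{\bar z_1}{\sqrt\beta\,\|\bar z_1\|^2}.$$

This vector is orthogonal to $z_2,\dots,z_9$, and it gives $r=1$ and $\zeta=-1/\sqrt\beta$. Also $\|v\|^2\le4\lambda^{4i}\le\delta$, which proves (a). The result is

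$$u_+=\tfrac12(Ae+\sqrt\beta z_1),\qquad \beta_+=\beta/2,\qquad p_+=2/\beta,\qquad z_+z_+^T=\omega_0ee^T.$$

Replacing $z_1$ by $u_+$ in the frame changes the tilt by $A/(\sqrt\beta\|\bar z_1\|)\le T^{-1/3}$.

*Step 1.* If $p<T^{-h}$, take a unit step with $v=0$ and $\theta=T^{-10}$. By Lemma 2(a), this gives $p\ge1$. Otherwise omit the step. Call the resulting direction $\bar u$. Then

$$W=\frac{\bar u\bar u^T}{\bar\beta}+z_2z_2^T+N,\qquad N=\omega_0ee^T+\sum_{j\ge3}z_jz_j^T,$$

with $\bar\beta\sim\beta/2$ and $\|\bar u\|=T^{h-\varepsilon+o(1)}$.

In steps 2, 3 and 5 we take $\theta=0$ and $Nv=0$, so that $v$ is determined by $r$ and $\zeta$. Let $w$ be the positive multiple of $z_2$ with $\|w\|^2=T^{h+2\varepsilon}$, and put

$$R=T^c,\qquad \hat u=\bar u-(R-1)w.$$

By (9), $R\|w\|=o(\|\bar u\|)$. Consequently $Nv=0$ implies

$$\|v\|=O\big((|v^T\hat u|+|v^Tw|)/\|w\|\big). \tag{11}$$

*Step 2.* Take $\delta_2\simeq T^{-h}$ and $v_2^T\hat u=v_2^Tw=1$. Then $r_2=R$ and $\zeta=\|z_2\|/\|w\|$, and the step is curved by (11). Put

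$$\bar\nu=R\delta_2,\qquad \psi=1/(\bar\beta\bar\nu).$$

By (9), $\psi=o(1)$ and $\bar\nu R^2=o(\zeta^2)$. Hence $R^2/\bar\beta=o(\psi\zeta^2)$. Lemma 2(b), with $z=z_2$, gives

$$u^{(2)}=c_1\hat u-c_2w,\qquad z^{(2)}=c_1\Lambda\hat u,\qquad \beta^{(2)}\sim\bar\beta,\qquad p^{(2)}\ge\bar\nu,$$

where

$$c_1=\frac{\zeta^2-\bar\nu(R-1)}S=1+o(1),\qquad c_2=\frac{S_0}S=1-o(\psi),\qquad \Lambda\sim\sqrt{\bar\nu}.$$

*Step 3.* Take $\delta_3\simeq T^{-h}$ and put $t=\psi\delta_3/\Lambda$. Choose $r_3$ and $\zeta=v_3^Tz^{(2)}$ by

$$\frac{1-r_3}{r_3}=\frac{t(\Lambda-t)}{\delta_3},\qquad \zeta=r_3t.$$

Since $t/\Lambda=O(\psi/R)$, we have $1-r_3\sim\psi$ and $0<v_3^T\hat u=O(\psi/R)$. The equation $v_3^Tu^{(2)}=r_3$ then gives $v_3^Tw=-1+(1+o(1))\psi$. The step is therefore curved by (11), and

$$v_3^Tw<0,\qquad (v_2+v_3)^Tw\sim\psi,\qquad (v_2+v_3)^T\bar u\ge1. \tag{12}$$

The choice of $r_3$ means that

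$$\zeta^2+r_3\delta_3(1-r_3)=r_3\zeta\Lambda=r_3^2\psi\delta_3,$$

so the $\hat u$-component of $u^{(3)}$ cancels in Lemma 2(b). Moreover $\zeta^2=O(\psi^2\delta_3/R)$, so that $S_0\sim\psi^2\delta_3=o(1/\bar\beta)$ and $S\sim1/\bar\beta$. We obtain

$$u^{(3)}=-(1+o(1))\frac{\delta_3}{\bar\nu}w,\qquad z^{(3)}=\sqrt{\bar\nu}\,\big[(1+o(1))\hat u+O(1/R)w\big], \tag{13}$$

together with $\beta^{(3)}\sim\delta_3/\bar\nu^2$ and $p^{(3)}\sim1/\bar\beta=\psi R\delta_2$.

*Step 4.* Take a unit step with $v=0$ and $\theta=T^{-10}$. It multiplies $u$ by $1+o(1)$, preserves $W$, and gives $p\ge1$.

*Step 5.* Take $\delta_5\simeq R^2T^{-h+5\varepsilon}$, $r_5=1$ and $v_5^Tz^{(3)}=0$. By (13),

$$v_5^Tw=O(R),\qquad v_5^T\hat u=O(1),\qquad v_5^T\bar u=O(R^2). \tag{14}$$

The step is curved by (11). Lemma 2(c) gives

$$u=0,\qquad p=O(R^2T^{-h}),\qquad W=z^{(3)}z^{(3)T}+z'z'^T+N,\qquad z'=\sqrt{\delta_5}\,u^{(4)}.$$

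Here $\|z^{(3)}\|^2\sim\bar\nu\|\bar u\|^2=T^{a'+o(1)}$ and $\|z'\|^2\asymp T^{7\varepsilon}$.

The vectors $z^{(3)},z'$ span the same plane as $\bar u,w$. Their projections onto $e^\perp$ are asymptotically orthogonal. Multiply the matrix $(z^{(3)},z')$ on the right by an orthogonal $2\times2$ matrix that diagonalizes the Gram matrix of these projections. This preserves $W$ and changes the projected lengths by factors $1+o(1)$, which proves (c).

Finally, (11) and (14) give the bound on $y$ in (b), and $\|g+e_{11}\|\le1/2$ throughout. Since $g^T\xi=-1$, it follows that $\|s\|=O(\delta(1+\|u\|))$. This is at most $T^{-\varepsilon+o(1)}$ in steps 1–3. In steps 4 and 5 it is $O(T^{c-h/2+6\varepsilon})$, because $\delta_4\le\delta_5$. Now (9) completes (b). $\square$

**Lemma 5.** *From the state in Lemma 4(c), finitely many flat steps lead to a state that is ready for round $i+1$ with parameter $T'$. In the frame, $\bar z_3$ is multiplied by a factor in $[1/2,1]$, the other vectors are unchanged, and the tilt changes by at most $1/T$. The iterates and gradients stay within $T^{-\varepsilon}$ of their initial values.*

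*Proof.* In this proof, write $T$ for $T'$ and number the steps from zero. Choose integer powers $P\asymp T^{2\varepsilon}$ and $\bar\delta\asymp T^{-1-6\varepsilon}$ of $\rho$, and put

$$k_0=\lceil T^{4\varepsilon}\rceil,\quad J=\lceil k_0T\rceil,\quad \chi=T^{1/2+4\varepsilon},\quad \omega_k=\frac{\omega_0k_0}{k+k_0},\quad \Omega=\|z_3\|^2,\quad \hat z=\frac{z_3}{\|z_3\|}.$$

Then $\Omega\ge T^{2.03}$, $\omega_0\sim\lambda^{-i}$, and $\omega_k\ge1/T$ for $k\le J$.

Let $t_0=0$ and $t_{k+1}=t_k\pm\sqrt{(\omega_k-\omega_{k+1})/P}$, with the plus sign exactly when $t_k<\lambda^{-2i-2}$. Each increment has size at most $T^{-3\varepsilon+o(1)}$, and the sizes of the first $J$ increments sum to $T^{\varepsilon+o(1)}$. Hence $|t_k|\le T^{o(1)}$ and $|t_J-\lambda^{-2i-2}|\le T^{-\varepsilon}$.

We will realize the directions

$$u_0=0,\qquad u_k=t_ke+(-1)^k\chi\hat z\quad(1\le k<J),\qquad u_J=t_Je,$$

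with $p_k=P$ for $k\ge1$. The first step is a unit step, $\delta_0=p_0$. The others have $\delta_k=\bar\delta$. Write $\Delta_k=u_{k+1}-u_k$.

Suppose that the steps $l<k$ have been realized with $r_l\sim\delta_l/(\tau P)$. By (5), $W_k$ is the sum of $\sum_{j\ne3}z_jz_j^T$ and a matrix supported on the plane of $e,\hat z$. In the basis $(e,\hat z)$, the latter is

$$V_k=\operatorname{diag}(\omega_0,\Omega)+\sum_{l<k}\big(\nu_lu_lu_l^T-P\Delta_l\Delta_l^T\big).$$

Since $u_0=0$ and $\nu_l=O(\bar\delta^2)$ for $l\ge1$, its entries satisfy

$$|(V_k)_{11}-\omega_k|\le T^{-1-8\varepsilon+o(1)},\qquad 0\le\Omega-(V_k)_{22}=O(T^{2+14\varepsilon}),\qquad |(V_k)_{12}|\le T^{1/2+7\varepsilon+o(1)}.$$

Because $\sqrt{\omega_k\Omega}\ge T^{0.515}$, it follows that

$$V_k=(1+o(1))\operatorname{diag}(\omega_k,\Omega)\quad\text{as quadratic forms.} \tag{15}$$

For $r\in[0,1]$, put $\varphi_k(r)=\delta_k(1-r)u_k/\tau-P\Delta_k$. By (15),

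$$\varphi_k^TW_k^{-1}\varphi_k=O\Big(\frac P{k+k_0}+\frac{\bar\delta^2t_k^2}{\omega_k}+\frac{P^2\chi^2}\Omega\Big)=O(T^{-2\varepsilon}\omega_k)=o(1). \tag{16}$$

By continuity, the equation

$$\varphi_k(r)^TW_k^{-1}\varphi_k(r)+\frac{\delta_k(1-r)^2}{\tau r}=P$$

has a root $r_k\in(0,1)$, and $r_k\sim\delta_k/(\tau P)$. Set

$$v_k=r_kW_k^{-1}\varphi_k(r_k),\qquad \theta_k=r_k-v_k^Tu_k.$$

The vector $v_k$ is orthogonal to every $z_j$ with $j\ne3$, because $W_kv_k$ lies in the plane of $e,\hat z$. By (15) and (16), $|v_k^Te|=O(T^{-\varepsilon}r_k)$ and $|v_k^T\hat z|\le r_k/T$. Therefore

$$\|v_k\|=o(r_k),\qquad v_k^Tu_j=o(r_k)\ \text{ for all }j,\qquad \theta_k\sim r_k. \tag{17}$$

In Lemma 1 we now have $q=-r_kP\Delta_k$ and $S=r_k^2P$. This flat step thus realizes $u_{k+1}$ and $p_{k+1}=P$, which completes the induction.

Next, $\sum_k\delta_k=O(T^{-2\varepsilon})$ and $\sum_kr_k=O(T^{-4\varepsilon})$. By (17), $\|g_k\|\le2$ and $\|y_k\|\le3r_k$. Let $G=\max_{k,j}|g_k^T\xi_j+1|$. We have

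$$g_k^T\xi_j+1=(g_k-g_j)^T\xi_j,\qquad y_l^T\xi_j=v_l^Tu_j-\theta_lg_l^T\xi_j.$$

Hence $G\le2(2+G)\sum_lr_l$, so $G=o(1)$. Consequently

$$y_k^Ts_j\sim r_k\delta_j\sim\tau Pr_kr_j\qquad\text{for all }k,j<J. \tag{18}$$

The horizontal part of $x_j-x_0$ has $e$-coordinate at most $T^{-2\varepsilon+o(1)}$ in absolute value, and $\hat z$-coordinate $0$ or $-\bar\delta\chi$. Also $g_0^T(x_j-x_0)=O(\sum_k\delta_k)$, which controls the last coordinate. This proves the assertion about iterates and gradients.

Finally, write $V=V_J$ and replace $z_3$ by $\sqrt{V_{22}}\,\hat z+(V_{12}/\sqrt{V_{22}})e$. Then $W_J$ has the form (8), with

$$t_J^2/\beta=V_{11}-V_{12}^2/V_{22}\sim\omega_J.$$

Thus $\beta\sim\lambda^{-3i-4}T$, and the state is ready for round $i+1$. The assertions about the frame follow from the bounds on $V_{22}$ and $V_{12}$. $\square$

A *round* consists of the steps of Lemma 4 followed by the *zigzag* of Lemma 5. Its *block* $I$ is the set of indices of the iterates from the end of its opening step (step 0 of Lemma 4) to the end of the zigzag.

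**Lemma 6.** *There is a finite family $\mathcal L$ of affine functions, containing $\ell_j$ for all $j\in I$, with the following properties.*

*(a) $f_j-\ell(x_j)>\frac12T^\varepsilon\|g_j-\nabla\ell\|^2$ for $j\in I$ and $\ell\in\mathcal L\setminus\{\ell_j\}$.*

*(b) For each flat step $k$ of the round with $\alpha_k<1$, some $\ell\in\mathcal L$ satisfies $\ell(x_k+s_k/\rho)=f_k$.*

*(c) The set $\{x_j:j\in I\}$ has diameter at most $T^{-\varepsilon/2}$. On this set, the difference of any two members of $\mathcal L$, and the gradient of that difference, are bounded by $T^{-\varepsilon/2}$.*

*Proof.* We first show that, for distinct $j,l\in I$,

$$D(j,l)>0,\qquad \|g_j-g_l\|^2=O(T^{-2\varepsilon})D(j,l). \tag{19}$$

*Case 1: both iterates belong to the zigzag.* By (7) and (18), both $D(j,l)$ and $D(l,j)$ are asymptotic to $\frac12\tau P(\sum r_k)^2$, where the sum runs over the intervening steps. Since $\|y_k\|\le3r_k$, (19) follows.

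*Case 2: the iterates are joined by some of the steps 1–5 of Lemma 4.* Step 1 or step 4 alone has $D=T^{-11+o(1)}$ and $\|y\|^2=O(T^{-20})$, so (19) holds.

Otherwise, let $\delta^*=\delta_5$ if step 5 is involved, and $\delta^*=T^{-h}$ if it is not. By (11) and (14), $\|g_j-g_l\|^2=O(T^{-2\varepsilon}\delta^*)$. It suffices to bound both sums in (7) below by a positive constant times $\delta^*$. The vectors $y_1,y_4$ contribute only $O(T^{-10})$ and can be ignored.

In the first sum, each curved step contributes $(1-\bar\sigma)\delta_k$. The cross term at step 3 is zero or $y_2^Ts_3=(c_1-c_2)\delta_3=o(T^{-h})$. By (12) and (13), the cross term at step $k=4$ or $5$ is one of

$$0,\qquad y_3^Ts_k>0,\qquad (y_2+y_3)^Ts_k=O(\psi\delta_k/R).$$

The last expression is $O(\psi^2T^{-h})$ for $k=4$ and $o(\delta_5)$ for $k=5$. This gives the required bound.

In the second sum, $y_5^Ts_4>0$, and (14) gives $y_5^Ts_k=O(R^2T^{-h})=o(\delta_5)$ for $k\le3$. Set these cross terms aside. The term of step 1 is then nonnegative by (12), and that of step 4 is nonnegative too. The term of step 2 is

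$$(R-1+\bar\sigma)\delta_2\qquad\text{or}\qquad\big((v_2+v_3)^T\bar u-1+\bar\sigma\big)\delta_2,$$

which is at least $\bar\sigma\delta_2$ by (12). Steps 3 and 5 each contribute at least $(\bar\sigma-o(1))\delta_k$. This again gives the required bound.

*Case 3: $l<m<j$, where $x_m$ starts the zigzag.* Case 2 gives $\delta_5=O(D(m,l))$ and $\delta_5=O(D(l,m))$. Apply (6) in both orders.

The vectors $v_2,v_3,v_5$ are orthogonal to $e$ and $\hat z$, so

$$(g_m-g_l)^T(x_j-x_m)=O(T^{-10})=o(D(m,l)).$$

In the other order, $g_j-g_m=o(1)g_m+(v,0)$, where $v$ is orthogonal to $\bar u$ and $w$, and hence to the horizontal part of $x_l-x_m$. Since $f_l-f_m=O(\delta_5)$,

$$|(g_m-g_j)^T(x_l-x_m)|=o(1)\,|f_l-f_m-D(l,m)|=o(D(l,m)).$$

Thus (19) follows from Cases 1 and 2.

We now add the functions required in (b). Use the basis $e,\bar u,w,\hat z,z_4,\dots,z_9$ for horizontal parts. The $\hat z$-coordinate of the iterates takes only two values on the block, and each zigzag step $k$ after the first passes from one value to the other. Rescaling this coordinate gives an affine function $\pi_k$ with

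$$\pi_k(x_k)=0,\qquad \pi_k(x_{k+1})=1,\qquad \pi_k(x_j)\in\{0,1\}\quad(j\in I).$$

Define

$$\tilde\ell_k=\ell_k+\frac{2\bar\delta}{1-\rho}\Big(\pi_k-\frac{1+\rho}{2\rho}\Big),$$

and let $\mathcal L$ consist of the $\ell_j$ and the $\tilde\ell_k$. Then $\tilde\ell_k(x_k+s_k/\rho)=f_k$, which is (b). Moreover, for $j\in I$,

$$f_j-\tilde\ell_k(x_j)\ge D(j,k)+\bar\delta,\qquad \|\nabla\tilde\ell_k-g_k\|^2=O(\chi^{-2})=O(T^{-2\varepsilon}\bar\delta).$$

Together with (19), this proves (a). Part (c) follows from Lemmas 4(b) and 5, since $0\le D(j,l)\le(g_j-g_l)^T(x_j-x_l)$. $\square$

**Lemma 7.** *If $T_1$ is sufficiently large, there is an infinite sequence of rounds with parameters $T_i$, each satisfying $i\le\sqrt{\ln T_i}$ and (i)–(iii). The iterates converge, and $\|g_k+e_{11}\|\le1/3$ for all $k$.*

*Proof.* Start with $x_0=0$, $f_0=0$, $g_0=-e_{11}$, $p=1$, $u=\lambda^{-2}e$ and $\beta=T_1$. Take a frame with zero tilt, one level equal to $2.1$, and eight levels equal to $7\varepsilon$. This ready state is realized by the positive definite matrix $H_0=\operatorname{diag}(W,0)+\xi\xi^T$, where $\xi=(u,1)$.

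We maintain three properties at the start of each round, with levels measured relative to its parameter:

1. All levels lie in $[0,2.15]$, and at most one exceeds $2.1$.
2. Some level lies in $[6\varepsilon,8\varepsilon]$.
3. The largest level is at least $2.03$.

Label a vector of largest level as $z_3$. If $a_3>2.1$, set $T'=T^{1.03}$ and call the round a *raise*. Otherwise set $T'=T$. Since $2.1/1.03>2.038$, (iii) holds in both cases.

The other eight levels lie in $[0,2.1]$. If one is below $6\varepsilon$, label it $a_1$ and take $a_2$ from property 2. Otherwise, two of them differ by at most $0.3$, and we label them so that $a_2\le a_1$. In both cases (ii) holds. By (9) and $a'\ge1/2$, the new level of $z_1$ relative to $T$ is at least $\max\{a_1,a_2\}+0.04$.

Property 1 persists. Indeed, only $z_1$ can cross the level $2.1$, it stays below $2.15$, and a raise leaves all levels below $2.15/1.03<2.1$. Property 2 is supplied by the new $z_2$.

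In a round without a raise, $\sum_j3^{25a_j}$ increases by at least one. The new first term is at least three times the larger of the old first two, the new second term is at least one, and the third term changes by $o(1)$. The sum is always less than $K=3^{56}$. Hence any $K$ consecutive rounds contain a raise.

Initially, and just after each raise, the largest level exceeds $2.035$. Each round without a raise lowers it by at most $\log_T4$. Property 3 therefore persists if $K\log_{T_1}4<0.005$. The frequency of raises also gives

$$\ln T_i\ge1.03^{(i-1)/K-1}\ln T_1.$$

For large $T_1$, this implies $i\le\sqrt{\ln T_i}$ and makes $\sum_iT_i^{-\varepsilon/2}$ as small as we wish. The total change of tilt is then below $1/2$. The gradient moves from $g_0$ by at most $\sum_i(2\lambda^{2i}+T_i^{-\varepsilon/2})<1/3$. So (i) persists, and the induction closes.

The opening step of round $i$ has length $O(\lambda^i)$, and the block diameters are summable. Hence the iterates converge. $\square$

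We can now state and prove the main result.

**Theorem 1.** *Let $n\ge11$, $\sigma,\rho\in(0,1)$ and $\tau\in(0,1]$. There are a convex function $f\in C^2(\mathbb R^n)$ with bounded Hessian and bounded level sets, a point $x_0$, and a matrix $B_0\succ0$, for which Algorithm 1 generates an infinite convergent sequence with*

$$s_k^Ty_k>0,\qquad \tfrac12\le\|g_k\|\le\tfrac32\qquad\text{for all }k.$$

*In particular, the limit is not a minimizer of $f$.*

*Proof.* Let $n=11$ and take the sequence of Lemma 7. Here asymptotic notation refers to $T_1\to\infty$, uniformly in $i$. The iterates lie in a ball independent of $T_1$, and $T_i^{-\varepsilon/2}=o(\lambda^{3i})$.

Let round $i$ start at index $k_i$, with $A=A_i$. Its block is $I_i=\{k_i+1,\dots,k_{i+1}\}$, and its family from Lemma 6 is $\mathcal L_i$. Put $I_0=\{0\}$ and

$$\bar\ell_i=\tfrac12(\ell_{k_i+1}+\ell_{k_i}),\qquad \Gamma_i=\tfrac12(\ell_{k_i+1}-\ell_{k_i}).$$

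*Separation of the blocks.* The function $2\Gamma_i$ has gradient $y_{k_i}$, of norm at most $2\lambda^{2i}$. Its values at $x_{k_i}$ and $x_{k_i+1}$ are $-\bar\sigma\lambda^{3i}$ and $(1-\bar\sigma)\lambda^{3i}$. Along the opening step of any round $l$, it increases by $\lambda^{3l}A_l/A_i\sim\lambda^{2i+l}$. By Lemma 6(c), this increase exceeds its oscillation on either adjacent block. Its oscillation on $I_{i-1}$ and on $I_i$ is $o(\lambda^{3i})$. With $c_0=\min\{\bar\sigma,1-\bar\sigma\}/4$, we conclude that

$$\Gamma_i(x_j)\le-c_0\lambda^{3i}\quad(j\le k_i),\qquad \Gamma_i(x_j)\ge c_0\lambda^{3i}\quad(j>k_i). \tag{20}$$

*Construction of the function.* We apply Lemma 3 to $\mathcal L_i\cup\{\bar\ell_i,\bar\ell_{i+1}\}$, with the following sets:

- $\{x_j:j\le k_i\}$ for $\bar\ell_i$;
- $\{x_j\}$ for $\ell_j$, where $j\in I_i$;
- the closure of $\{x_j:j>k_{i+1}\}$ for $\bar\ell_{i+1}$;
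- the empty set for the remaining functions.

By Lemma 6(c), every $\ell\in\mathcal L_i$ satisfies, at all iterates,

$$\ell-\bar\ell_i=\Gamma_i+o(\lambda^{3i}),\qquad \bar\ell_{i+1}-\ell=\Gamma_{i+1}+o(\lambda^{3i}).$$

By (20), in every instance of (10) involving $\bar\ell_i$ or $\bar\ell_{i+1}$, the left side is at least a positive constant times $\lambda^{3i}$. All gradient differences are $O(\lambda^{2i})$. These instances therefore hold with $\kappa=C\lambda^i$, for a constant $C$. The remaining instances follow from Lemma 6(a), because $T_i^{-\varepsilon}\le C\lambda^i$.

Let $F_i$ be the resulting function. Let $\Theta\ge0$ be a convex $C^\infty$ function with bounded Hessian and quadratic growth that vanishes near the closure of the iterates. A mollified squared distance to a large ball will do. Define

$$f=\Theta+\bar\ell_1+\sum_{i\ge1}(F_i-\bar\ell_i). \tag{21}$$

Each term of the series is convex and nonnegative, vanishes near $x_0$, and has Hessian at most $C\lambda^iI$. So the series converges locally in $C^2$. The function $f$ is convex and has a bounded Hessian. Its level sets are bounded because $f\ge\Theta+\bar\ell_1$.

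For $j\in I_i$, the series telescopes at $x_j$, giving $f(x_j)=f_j$ and $\nabla f(x_j)=g_j$. Likewise, using $F_l\ge\bar\ell_{l+1}$ for $l<i$, we get

$$f\ge\ell\qquad\text{for every }\ell\in\mathcal L_i. \tag{22}$$

*The line search.* Let $k\ge1$. By construction, $\alpha_k=\delta_k/p_k$ belongs to $\{1,\rho,\rho^2,\dots\}$ and satisfies (3). Since $f$ is convex, the steplengths satisfying (3) form an interval containing zero. It remains to show that $\alpha_k/\rho$ is rejected whenever $\alpha_k<1$.

For a flat step, Lemma 6(b) and (22) give $f(x_k+s_k/\rho)\ge f_k$. For a curved step,

$$f(x_k+s_k/\rho)\ge\ell_{k+1}(x_k+s_k/\rho)=f_k-\bar\sigma\delta_k+(\rho^{-1}-1)(r_k-1)\delta_k>f_k-\frac\sigma\rho\delta_k,$$

because $r_k\ge1-o(1)$ and $\bar\sigma<\sigma/\rho$. In both cases (3) fails.

Thus Algorithm 1, started from $x_1$ and $B_1$, generates the constructed sequence. Every step has $s_k^Ty_k=r_k\delta_k>0$, and Lemma 7 gives the remaining assertions after renumbering. For $n>11$, add half the squared norm of the extra variables, start them at zero, and extend the initial matrix by an identity block. $\square$

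## 4 Consequences

The parameters of the construction are far beyond floating-point range, so no numerical experiment is reported. We give two consequences for the standard method and one for the method of [11].

**Corollary 1.** *Let $n\ge11$, $\sigma,\rho\in(0,1)$, $\tilde x_0\in\mathbb R^n$ and $\tilde B_0\succ0$ be arbitrary. There is a convex $C^2$ function with bounded Hessian and bounded level sets on which standard BFGS with Armijo backtracking, started from these data, has $s_k^Ty_k>0$ for all $k$ and converges to a nonstationary point.*

*Proof.* Take $\tau=1$ in Theorem 1, and choose an invertible $Q$ with $Q^TB_0Q=\tilde B_0$. The standard update and the test (3) are invariant under affine changes of variables. The function $x\mapsto f(x_0+Q(x-\tilde x_0))$ therefore has the required properties. $\square$

**Corollary 2.** *For the data of Corollary 1, there are $L,\epsilon_0>0$ and a bounded set $X$ with the following property. For every $m$, there is a convex $C^\infty$ function with $L$-Lipschitz gradient and initial level set contained in $X$, on which standard BFGS with Armijo backtracking satisfies $f_k-\min f\ge\epsilon_0$ for all $k\le m$.*

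*Proof.* Truncate the series (21) after $i$ terms. The result is $C^\infty$, obeys the same Hessian bound, and is at least $\Theta+\bar\ell_1$. The proof of Theorem 1 shows that it generates the same iterates through the block $I_i$. An $L$-Lipschitz gradient gives $f_k-\min f\ge\|g_k\|^2/(2L)$. Take $i$ large and apply the fixed change of variables of Corollary 1. $\square$

So the $O(1/k)$ bound of [7] has no counterpart for backtracking when $n\ge11$. No bound tending to zero can depend only on the Lipschitz constant of the gradient, the size of the level set, the line-search parameters and the initial data.

**Remark 2.** Along the sequence of Theorem 1, $\|g_k\|>10^{-2}$ and $\|g_k\|\ge\|g_0\|/3$. The switching rule for $\bar C$ in [11] thus never activates the correction, and the stopping test used there is never met. With zero averaging weights and this initial matrix, that method fails for every floor $\tau\in(0,1]$. This does not conflict with the convergence theorem of [11], which assumes a constant $\bar C>0$. It shows that this assumption cannot be dropped even for convex functions.

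## 5 Conclusions

We proved that Powell's convergence theorem becomes false, in dimension at least eleven, when the Wolfe line search is replaced by monotone Armijo backtracking. The objective is convex and twice continuously differentiable, its Hessian and level sets are bounded, and every BFGS matrix is positive definite. For a suitable initial matrix, the scaling (4) does not prevent the failure.

The example is a worst case and says nothing about typical behavior. It does not cover dimensions below eleven, a fixed objective with a Lipschitz Hessian, or nonmonotone searches with positive averaging weights, such as the value $0.2$ used in the experiments of [11].
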